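# The Price of Implicit Sparsity: A Sharp Threshold for the Condition Number of the Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic Aware Minimization (HAM) obtains a sparsity bias from an inverse metric that never falls below the identity. A stronger bias requires a larger condition number $\kappa$ of the metric. We determine how small $\kappa$ can be in noiseless regression with $n$ parameters, $d$ Gaussian samples, an $s$-sparse target and zero initialization, when $s\log(en/s)\ll d\ll n$. If $\kappa d/n\to c>0$, the best relative error of a Riemannian gradient flow is asymptotically $(1-\sqrt c/2)_+$. The lower bound is elementary and allows the metric to depend on the data. Our main result is that fixed, data-independent metrics attain it.

For $c>4$, an explicit diagonal plus rank-two inverse metric recovers every $s$-sparse target exactly, with high probability. It does so as a flow, and at every constant learning rate below an instance-dependent threshold. This metric is discontinuous, but smooth versions with the same $\kappa$ reach any prescribed positive error on unit-norm targets. Twice differentiable mirror maps, including that of HAM, cannot match this: their error is at least $1/(8(1+\kappa d/n))$ with high probability.

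## 1 Introduction

An overparameterized model has many interpolators, and the geometry of the optimizer selects one of them. The parameterization $m\odot w$ favors sparse interpolators, but its inverse metric $\sqrt{\theta^2+\gamma^2}$ is small near zero, which slows training. Jacobs et al. (2026a) address this with HAM, whose inverse metric is $1+\alpha|\theta|$. They prove that HAM keeps the convergence rate of gradient flow and that its bias tends to $L_1$ as $\alpha\to\infty$ (their Theorems 4.3 and 4.6). They also observe that a large $\alpha$ requires a small learning rate (their Remark 4.7), and they ask whether other mirror maps could do better.

Multiplying a metric by a constant only changes the clock. A lower bound $g^{-1}\succeq I$ is therefore informative only together with an upper bound $g^{-1}\preceq\kappa I$. The first gives the convergence rate. The second shrinks the standard admissible learning rate by the factor $\kappa$. This suggests a precise way to ask how far HAM can be improved: *how much sparsity can a metric of condition number $\kappa$ buy?*

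We answer this question for noiseless Gaussian regression. Exact recovery has a finite price, $\kappa\approx4n/d$, and no twice differentiable mirror map achieves it at any finite price.

**Table 1.** Error on $s$-sparse unit targets when $s\log(en/s)\ll d\ll n$ and $\kappa=cn/d$, for fixed $c>0$. All entries hold with high probability.

| Inverse metric | Error |
|---|---|
| Any, even data-dependent | $\ge 1-\sqrt c/2-o(1)$ |
| Any $C^2$ mirror map, including HAM and $m\odot w$ | $\ge 1/(8(1+c))$ |
| Ours, $c\le4$ | $1-\sqrt c/2+o(1)$ |
| Ours, $c>4$ | $0$ |

In this setting, our contributions are:

- We construct a data-independent metric with $\kappa\le(4+O(\varepsilon))n/d$ that recovers all $s$-sparse targets exactly from $O_\varepsilon(s\log(en/s))$ samples (Theorem 4.2). Recovery remains exact at sufficiently small constant learning rates (Theorem 4.3).
- We show that the constant $4$ is optimal and determine the optimal error below the threshold. Smooth metrics attain the same asymptotic curve (Theorem 4.5).
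- We separate these metrics from all $C^2$ mirror maps, separable or not (Theorem 4.6).

## 2 Related work

**Implicit bias and mirror flow.** The hyperbolic entropy interpolates between an $L_2$ and an $L_1$ bias (Woodworth et al., 2020). HAM and its successor HORST (Jacobs et al., 2026a,b) combine multiplicative steps with standard optimizers. Matt and Stöger (2025) give tight bounds on the distance between the limit of a diagonal linear network and the $L_1$ minimizer. Their bounds concern specific potentials, for which the error vanishes only as the metric degenerates. Nonsmooth mirror maps can be exact (Yin, 2010), but they freeze coordinates at zero and so have $\kappa=\infty$. We optimize over all metrics with a given $\kappa$.

**Weight normalization.** Our metrics treat radius and direction separately, as in Salimans and Kingma (2016). Wu et al. (2020) show that this drives least squares close to the minimum $L_2$ solution. Chou et al. (2023) show that it magnifies the sparsity bias of diagonal networks, whose metric still degenerates near sparse vectors. Vega et al. (2026) treat radial reparameterizations as time-warped mirror flows. Gunasekar et al. (2021) study metrics that are not Hessians.

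**Preconditioning and path length.** Our lower bound combines the Kantorovich inequality with a standard path length argument (see Gupta et al., 2019). Shoji et al. (2024) write descent rules as natural gradient steps and identify the best-conditioned matrix for a given step. That matrix depends on the gradient, hence on the data. Our task is to attain the bound with one function of $\theta$ chosen in advance.

**Sparse recovery.** Basis pursuit recovers sparse vectors from the same order of samples (Candès and Tao, 2005). We use their dual certificate construction, in the iterative form later called golfing (Gross, 2011). Our question is which *metrics* recover sparse vectors when the loss is left unchanged.

## 3 Motivation and derivation of the metric

**Gradient flow training.** Let $Z\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,1/d)$ entries, let $y=Z\theta^*$, and let $f(\theta)=\frac12\|Z\theta-y\|^2$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma$ for the smallest of the $d$ singular values of $Z$, and

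$$r=y-Z\theta,\qquad \rho=\|r\|,\qquad G=-\nabla f(\theta)=Z^\top r .$$

An inverse metric is a Borel map $P=g^{-1}$ from $\mathbb R^n$ to the symmetric matrices. It is *$\kappa$-conditioned* if, after multiplication by a positive constant, $I\preceq P(\theta)\preceq\kappa I$ for all $\theta$.

To allow discontinuities, let $\mathcal P(\theta)$ be the convex hull of all limits of $P(\theta_i)$ with $\theta_i\to\theta$. A *trajectory* is a locally Lipschitz curve with

$$\theta_0=0,\qquad \dot\theta_t\in\mathcal P(\theta_t)\,G_t\quad\text{for almost every }t .$$

This includes classical solutions and those of Filippov (1988). Trajectories exist as limits of Euler polygons (Lemma A.1), and our results hold for all of them. Define $\operatorname{err}(P,Z)$ as the supremum of $\|\theta_\infty-\theta^*\|$ over all $s$-sparse unit vectors $\theta^*$ and all trajectories.

**Derivation.** Choose a norm $N$, a subgradient $p(\theta)\in\partial N(\theta)$, a diagonal matrix $D(\theta)\succeq I$ and a number $b\geq 1$. Set $P(0)=I$ and, for $\theta\ne0$,

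$$u=\frac{\theta}{N(\theta)},\qquad Q=I-pu^\top,\qquad P=Q^\top DQ+b^2uu^\top. \tag{1}$$

Since $x=Qx+\langle u,x\rangle p$ for every $x$, Cauchy–Schwarz gives

$$P\succeq\left(1+\|p\|^2/b^2\right)^{-1}I. \tag{2}$$

Thus the inverse metric does not vanish, even at the kinks of $N$.

**Interpretation.** The first term of (1) moves $\theta$ along a level set of $N$, and the second changes the level. Heuristically, $\|G\|\approx\sqrt{n/d}\,\rho$, and nearly all of $G$ lies off the support of $\theta^*$. Subgradients of length $b\approx\sqrt{n/d}$ can absorb this part, and then (2) gives the smallest eigenvalue $1/2$. The direction must be corrected before the radius overshoots. We will see that a speed of about $2b^2$ on the large coordinates suffices. The ratio of the two is $4b^2$.

### 3.1 Algorithm

Fix a small $\varepsilon>0$ and set

$$b=\frac{\sqrt{n/d}}{1-3\varepsilon/2},\qquad k=\lceil s/\varepsilon^6\rceil,\qquad \tau=\frac{\varepsilon}{\sqrt k},\qquad K=2(1+6\varepsilon)b^2 .$$

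Let $\mathcal C=\{q:\|q\|_\infty\le\tau,\ \|q\|\le b\}$, and let $T$ index the $k$ largest entries of $|\theta|$, with ties broken by index. We use (1) with

$$N(\theta)=\|\theta\|+\max_{q\in\mathcal C}\langle q,\theta\rangle,\qquad p=\frac{\theta}{\|\theta\|}+q(\theta),\qquad D=I+K\operatorname{diag}(\mathbf 1_T). \tag{3}$$

Here $q(\theta)=\tau\operatorname{sign}\theta$ if $\tau^2\|\theta\|_0\le b^2$. Otherwise, $q(\theta)$ is $a\theta$ clipped entrywise to $[-\tau,\tau]$, with $a>0$ chosen so that $\|q(\theta)\|=b$.

**Algorithm 1.** With learning rate $\eta$, start at $\theta=0$ and take one gradient step. Then repeat:

1. Compute $G$, $u$, $p$ and $D$, and set $\lambda=\langle u,G\rangle$ and $V=D(G-\lambda p)$.
2. Update $\theta\leftarrow\theta+\eta\left[V+(b^2\lambda-\langle p,V\rangle)u\right]$.

This is the iteration $\theta\leftarrow\theta+\eta P(\theta)G$.

**Memory and compute overhead.** A step needs one gradient, one sort and $O(n)$ further operations. No state besides $\theta$ is stored. The metric depends only on $n,d,s,\varepsilon$ and is invariant under positive rescaling of $\theta$.

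## 4 Theory: Gradient flow analysis

**The lower bound.** A well-conditioned metric cannot turn the gradient far, so its trajectories are short.

**Theorem 4.1.** *Let $\sigma>0$ and $\dot\theta_t=P_tG_t$, where the symmetric matrices $I\preceq P_t\preceq\kappa I$ may depend on time and data. Then $\rho_t\le e^{-\sigma^2t}\rho_0$, the flow converges to an interpolator, and*

$$\|\theta_\infty-\theta_t\|\le\frac{1+\kappa}{2\sqrt\kappa}\,\frac{\rho_t}{\sigma}. \tag{4}$$

*For the iteration $\theta_{j+1}=\theta_j+\eta P_jG_j$ with $\eta\kappa\|Z\|^2\le1$, we have $\rho_j\le(1-\eta\sigma^2)^j\rho_0$, and (4) holds with the extra factor $(1-\eta\kappa\|Z\|^2/2)^{-1}$.*

*Proof.* We have $-\rho\dot\rho=G^\top PG\ge\|G\|^2\ge\sigma^2\rho^2$. From $(P-I)(\kappa I-P)\succeq0$ we get

$$(1+\kappa)G^\top PG\ge\|PG\|^2+\kappa\|G\|^2\ge2\sqrt\kappa\,\|G\|\|PG\| .$$

Hence $-\dot\rho\ge\frac{2\sqrt\kappa}{1+\kappa}\sigma\|\dot\theta\|$, which integrates to (4). In discrete time, use $r_{j+1}=(I-\eta ZP_jZ^\top)r_j$ and

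$$2\rho_j(\rho_j-\rho_{j+1})\ge\rho_j^2-\rho_{j+1}^2\ge\eta\left(2-\eta\kappa\|Z\|^2\right)G_j^\top P_jG_j. \qquad\square$$

When $d\ll n$, we have $\sigma\approx\sqrt{n/d}$ and $\rho_0\approx\|\theta^*\|$. A flow with $\kappa$ below $4n/d$ then stops before it has traveled the distance $\|\theta^*\|$.

**Exact recovery.** This is the only obstruction.

**Theorem 4.2.** *There are absolute constants $\varepsilon_0,C_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there is a $C$ such that, if $Cs\log(en/s)\le d\le n/C$, then:*

1. *The metric (1), (3) is $(4+C_0\varepsilon)\,n/d$-conditioned.*
2. *With probability at least $1-4e^{-d/C}$ over $Z$, every trajectory converges to $\theta^*$, for every $s$-sparse $\theta^*$.*

*Proof.* See Appendices B.1 to B.4. $\square$

No lower bound on the nonzero entries of $\theta^*$ is needed. The convergence is linear by Theorem 4.1. Exactness also survives discretization.

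**Theorem 4.3.** *On the event of Theorem 4.2, for every $s$-sparse $\theta^*$ there is $\eta_0=\eta_0(Z,\theta^*)>0$ such that Algorithm 1 converges linearly to $\theta^*$ for every constant $\eta\in(0,\eta_0)$.*

*Proof.* See Appendix B.5. The argument uses compactness and gives no explicit $\eta_0$. $\square$

**Smooth metrics.** Discontinuities can be removed at an arbitrarily small cost in error and no cost in $\kappa$.

**Proposition 4.4.** *Let $P$ be $\kappa$-conditioned, let $\mathcal Z$ be a compact set of matrices of rank $d$, and let $\epsilon>0$. Some $C^\infty$, $\kappa$-conditioned $P'$ satisfies $\sup_{\mathcal Z}\operatorname{err}(P',Z)\le\sup_{\mathcal Z}\operatorname{err}(P,Z)+\epsilon$.*

*Proof.* Convolve $P$ with a smooth probability density supported in a ball of radius $1/i$. This preserves the spectral bounds. Suppose the claim fails for every $i$, with witnesses $Z_i$, $\theta_i^*$ and a trajectory. The trajectories are uniformly Lipschitz. Along a subsequence, $Z_i$ and $\theta_i^*$ converge, and by Lemma A.1 the trajectories converge locally uniformly to a trajectory of $P$. Theorem 4.1 bounds their tails uniformly, so their limit points converge too. This is a contradiction. $\square$

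The event in Theorem 4.2 is a compact set of matrices (Appendix B.2), so the proposition applies to it.

**The optimal trade-off.** Below the threshold, (4) is still sharp.

**Theorem 4.5.** *Suppose that $n/d\to\infty$, $s\log(en/s)/d\to0$ and $\kappa d/n\to c\in(0,\infty)$.*

1. *Every sequence of $\kappa$-conditioned metrics, even depending on $Z$ and $\theta^*$, has $\operatorname{err}\ge(1-\sqrt c/2)_+-o(1)$ with probability tending to one.*
2. *Some sequence of smooth, data-independent, $\kappa$-conditioned metrics has $\operatorname{err}\to(1-\sqrt c/2)_+$ in probability.*

*Proof.* See Appendix B.6. $\square$

**Implicit bias of mirror maps.** The metrics above must leave the mirror flow framework.

**Theorem 4.6.** *Let $d\le n/8$ and fix a unit vector $\theta^*$. Let $R\in C^2(\mathbb R^n)$ be independent of $Z$, with positive definite Hessian, and let $(\nabla^2R)^{-1}$ be $\kappa$-conditioned on the ball of radius $2$ about the origin. With probability at least $1-e^{-d/7}$, any interpolating limit of the mirror flow from $0$ satisfies*

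$$\|\theta_\infty-\theta^*\|\ge\frac{1}{8(1+\kappa d/n)} .$$

*Proof.* Normalize $R$ so that $\nabla R(0)=0$ and $I/\kappa\preceq\nabla^2R\preceq I$ on the ball. Along the flow, $\nabla R(\theta_t)$ lies in the row space of $Z$. Hence $\theta_\infty$ minimizes $R$ among interpolators.

Put $c=\kappa d/n$ and $a=1/(2+2c)$. Let $x$ minimize $R$ on the ball of radius $a$ about $\theta^*$. Since $\|\nabla R(x)\|\ge\|x\|/\kappa>0$, we have

$$x=\theta^*-az,\qquad\nabla R(x)=\mu z,\qquad\mu\ge(1-a)/\kappa,$$

for a unit vector $z$ that does not depend on $Z$. Let $\Pi$ project onto the row space of $Z$, and put $\pi=\|\Pi z\|^2$. The point $x+a\Pi z$ interpolates and lies in the same ball about $\theta^*$. Therefore

$$R(x)+\mu\left(a-\|\theta_\infty-\theta^*\|\right)\le R(\theta_\infty)\le R(x+a\Pi z)\le R(x)+\mu a\pi+\tfrac12a^2\pi .$$

By (G3) in Appendix A, $\pi\le2d/n$ with the stated probability. The error is then at least $a\left(1-\frac14-\frac{ac}{1-a}\right)\ge a/4$. $\square$

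**Remark 4.7.** For the flow of HAM without weight decay, Theorem 4.6 applies with $\kappa=1+2\alpha$. Any such mirror map needs $\kappa\ge(\frac1{8\epsilon}-1)\,n/d$ to reach error $\epsilon$. In the regime of Theorem 4.2, smooth metrics outside this class need only $(4+O(\varepsilon))\,n/d$, for every $\epsilon>0$.

## 5 Conclusion

In noiseless Gaussian regression with $s\log(en/s)\ll d\ll n$, a sparse implicit bias does not require a degenerate metric. It requires a condition number of about $4n/d$, and below this value the optimal error is explicit. Changing HAM's mirror map to another twice differentiable one cannot remove the conflict between accuracy and conditioning, but adding a rank-two term to a diagonal metric can. Our results are theoretical and do not cover label noise or nonlinear models. An explicit learning rate for Algorithm 1 and the threshold for $d$ proportional to $n$ remain open.

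## A Definitions and standard results

We say that $Z$ has $\operatorname{RIP}(m,\delta)$ if $\left|\|Zx\|^2-\|x\|^2\right|\le\delta\|x\|^2$ for all $m$-sparse $x$. Then, whenever $|V\cup\operatorname{supp}x|\le m$,

$$\|((I-Z^\top Z)x)_V\|\le\delta\|x\|,\qquad\|(Z^\top r)_V\|\le\sqrt{1+\delta}\,\|r\| .$$

We use three facts about Gaussian $Z$. The first two are in Foucart and Rauhut (2013, Chapter 9), and the third follows from Dasgupta and Gupta (2003, Lemma 2.2).

- **(G1)** With probability at least $1-2e^{-d/2}$, all $d$ singular values lie within $2$ of $\sqrt{n/d}$.
- **(G2)** For an absolute constant $c_0$, if $d\ge c_0\delta^{-2}m\log(en/m)$, then $\operatorname{RIP}(m,\delta)$ holds with probability at least $1-2e^{-\delta^2d/c_0}$.
- **(G3)** The projection of a fixed unit vector onto the row space has squared norm at most $2d/n$ with probability at least $1-e^{-d/7}$.

**Lemma A.1.** *Let uniformly Lipschitz curves $x^i$ converge uniformly to $x$ on a compact interval. If $\operatorname{dist}(\dot x^i_t,F_t)\to0$ for almost every $t$, with $F_t$ closed and convex, then $\dot x_t\in F_t$ almost everywhere.*

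*Proof.* The derivatives converge weakly in $L^2$. By Mazur's lemma, suitable convex combinations of their tails converge almost everywhere. $\square$

**Lemma A.2.** *Let $h:\mathbb R^n\to\mathbb R$ be convex and $x$ locally Lipschitz. For almost every $t$, we have $\frac{d}{dt}h(x_t)=\langle p,\dot x_t\rangle$ for all $p\in\partial h(x_t)$, and $\dot x_t$ vanishes off $\operatorname{supp}x_t$.*

*Proof.* Take $t$ where $x$, $h(x)$ and all $|x_j|$ are differentiable. The function $t'\mapsto h(x_{t'})-\langle p,x_{t'}\rangle$ is minimal at $t$. So is $|x_j|$ if it vanishes at $t$. $\square$

## B Proofs of theoretical statements

We work with (1) without rescaling and assume $\sigma>0$ and $y\ne0$. Then $\rho$ is positive and strictly decreasing, so $\theta_t\ne0$ for $t>0$. We abbreviate $N=N(\theta_t)$, $\hat r=r/\rho$ and $\|x\|_D^2=x^\top Dx$.

### B.1 Dynamics of the metric (1)

Assume that $D$ is bounded, and that either $D\equiv I$ or all subgradients of $N$ at any $\theta$ agree on $\operatorname{supp}\theta$.

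A *limit pair* at $\theta\neq0$ is a limit $(D,p)$ of $(D(\theta_i),p(\theta_i))$ with $\theta_i\to\theta$. It has $p\in\partial N(\theta)$. Each $\bar P\in\mathcal P(\theta)$ is an average, written $\mathbb E$, of the matrices (1) over finitely many limit pairs. Put

$$\bar D=\mathbb ED,\qquad\bar p=\bar D^{-1}\mathbb E[Dp],\qquad\bar Q=I-\bar pu^\top,\qquad\Gamma=b^2+\mathbb E\|p-\bar p\|_D^2 .$$

Since $\mathbb E[D(p-\bar p)]=0$, expanding gives $\bar P=\bar Q^\top\bar D\bar Q+\Gamma uu^\top$.

Under either assumption, $\langle\bar p,u\rangle=1$, and Lemma A.2 gives $\dot N=\langle\bar p,\dot\theta\rangle$. Set $\lambda=\langle u,G\rangle$ and $W=\bar QG=G-\lambda\bar p$. Using $\bar Q\bar p=0$, we obtain for almost every $t$

$$\dot\theta=\bar DW+\mu u,\qquad\dot N=\Gamma\lambda,\qquad N\dot u=\bar Q^\top\bar DW,\qquad-\rho\dot\rho=\|W\|_{\bar D}^2+\Gamma\lambda^2, \tag{5}$$

where $\mu=\Gamma\lambda-\langle\bar p,\bar DW\rangle$.

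The next lemma controls the direction in which a trajectory leaves the origin.

**Lemma B.1.** *Suppose that $\langle\bar p,\xi\rangle\le1$ for almost every $t$. Then $A_t=\langle u_t,G_0\rangle$ has a limit $A_{0+}\ge\langle\xi,G_0\rangle$ as $t\downarrow0$.*

*Proof.* Since $f$ is convex and $f(\theta_t)<f(0)$, we have $A_t>0$. Thus $\langle\bar QG_0,\xi\rangle\ge\langle\xi,G_0\rangle-A_t$. Moreover, $G=G_0-NZ^\top Zu$ and $N=O(t)$. By (5), for some constant $C$ depending on the instance,

$$\dot A\ge\frac{\|\bar QG_0\|^2}{N}-C\ge\frac{(\langle\xi,G_0\rangle-A_t)_+^2}{Ct}-C .$$

So $A_t+Ct$ is nondecreasing, and it is bounded near zero. Its limit exists. As $1/t$ is not integrable at zero, the limit is at least $\langle\xi,G_0\rangle$. $\square$

### B.2 Geometry of the norm (3)

In Appendices B.2 to B.5, $O(\cdot)$ hides absolute constants and $\varepsilon$ is below a sufficiently small absolute constant. Set

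$$\delta=\varepsilon^4,\qquad\zeta=\varepsilon^3,\qquad m=\lceil k/\varepsilon^2\rceil .$$

Choose $C$ large enough that $b\ge4/\varepsilon$. By (G1) and (G2), for large $C$ the following holds with probability at least $1-4e^{-d/C}$:

$$(1-2\varepsilon)b\le\sigma\le\|Z\|\le(1-\varepsilon)b,\qquad Z\text{ has }\operatorname{RIP}(m,\delta). \tag{6}$$

These conditions define a compact set. The rest of the argument is deterministic.

**Subgradients.** For $\theta\ne0$, the subgradients of $N$ are $\theta/\|\theta\|+q$, where $q$ maximizes $\langle q,\theta\rangle$ over $\mathcal C$.

- If $\tau^2\|\theta\|_0\le b^2$, every maximizer equals $\tau\operatorname{sign}\theta$ on the support.
- Otherwise, $q(\theta)$ is the unique maximizer. Indeed, it uniquely maximizes $\langle q,\theta\rangle-\|q\|^2/(2a)$ over the cube $\|q\|_\infty\le\tau$, and it has norm $b$.

Hence Appendix B.1 applies.

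**Condition number.** We have $\|p\|\le1+b$, so (2) gives $P\succeq(\frac12-O(\varepsilon))I$.

For a unit vector $x$, put $\ell=\langle u,x\rangle$. Since $\|u\|\le1$, we have $|\ell|\le1$ and $\|x-\ell\theta/\|\theta\|\|^2\le1-\ell^2$. Also $\|q_T\|\le\tau\sqrt k=\varepsilon$. Consequently,

$$\|Qx\|\le(|\ell|+\varepsilon)b,\qquad\|(Qx)_T\|\le\sqrt{1-\ell^2}+\varepsilon,$$

and

$$x^\top Px=\|Qx\|^2+K\|(Qx)_T\|^2+b^2\ell^2\le(2+O(\varepsilon))b^2 .$$

This proves part 1 of Theorem 4.2.

For part 2, scale invariance lets us assume $N(\theta^*)=1$. Let $S=\operatorname{supp}\theta^*$ and $v=\theta^*/\|\theta^*\|$. Then $N(\theta^*)=\|\theta^*\|+\tau\|\theta^*\|_1$. Since $\tau\sqrt s\le\delta$, both $\|\theta^*\|$ and $\rho_0=\|y\|$ equal $1+O(\delta)$.

**Lemma B.2.** *Under (6):*

1. *$\|Zx\|\le\sqrt{1+\delta}\,N(x)$ for all $x$.*
2. *There is $\nu$ with $\|\nu\|\le1+O(\delta)$ and $Z^\top\nu\in\partial N(\theta^*)$. In particular, $\langle\nu,y\rangle=1$.*
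3. *There is $C'=C'(Z,\theta^*)$ such that $N(\theta)\le1$ implies $\|\theta-\theta^*\|\le C'\|Z\theta-y\|$.*

*Proof.* (1) For a unit vector $r$, split $Z^\top r$ into its $m$ largest entries and the rest. The first part has norm at most $\sqrt{1+\delta}$. The rest lies in $\sqrt{1+\delta}\,\mathcal C$, because $m\ge\tau^{-2}$ and $\|Z\|\le b$. Hence $\langle r,Zx\rangle\le\sqrt{1+\delta}\,N(x)$.

(2) Let $h_0=v+\tau\operatorname{sign}\theta^*$. Given $h_i$, let $g_i=(I-Z^\top Z)h_i$. Let $h_{i+1}$ retain the entries of $g_i$ on $S$ and its $k$ largest entries outside $S$. Then

$$\|h_{i+1}\|\le\delta\|h_i\|,\qquad\|g_i-h_{i+1}\|_\infty\le\delta\|h_i\|/\sqrt k .$$

The vector $\nu=\sum_iZh_i$ has norm at most $1+O(\delta)$ and satisfies $Z^\top\nu=h_0-\sum_i(g_i-h_{i+1})$. Thus $Z^\top\nu=v+q^*$, where $q^*=\tau\operatorname{sign}\theta^*$ on $S$ and $|q_j^*|\le O(\delta)/\sqrt k<\tau$ off $S$. Finally, $\|q^*\|\le\|Z^\top\nu\|<b$.

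(3) By these strict inequalities, there is $c'>0$ such that $q^*+c'z\in\mathcal C$ for all unit vectors $z$ supported off $S$. Therefore

$$1\ge N(\theta)\ge\langle Z^\top\nu,\theta\rangle+c'\|\theta_{S^c}\|=1-\langle\nu,y-Z\theta\rangle+c'\|\theta_{S^c}\| .$$

This bounds $\theta_{S^c}$. The columns of $Z$ indexed by $S$ are independent, which bounds $(\theta-\theta^*)_S$. $\square$

### B.3 The dissipation inequality

It remains to show that $N$ never exceeds $1$. Put $\Delta=1-N$, $e=\theta^*-\theta$ and $J=\operatorname{supp}\theta$. At almost every $t>0$, the following facts hold.

- **(F1)** We have $r=Ze$, $N(u)=\langle\bar p,u\rangle=1$, $\operatorname{supp}u\subseteq J$, $\operatorname{supp}e\subseteq J\cup S$, and $\langle\bar p,e\rangle\le\Delta\le\langle\nu,r\rangle$.
- **(F2)** Each limit pair has $p=u/\|u\|+q$ with $q\in\mathcal C$ and $q_ju_j\ge0$ for all $j$. The restriction $q_J$ is common to all pairs. If $\tau^2|J|>b^2$, then $\|q_J\|=b$. Otherwise, $|q_j|=\tau$ on $J$.
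- **(F3)** Each limit pair has $T\subseteq J$ if $|J|>k$, and $T\supseteq J$ otherwise.
- **(F4)** $W$ vanishes off $J$.

For the first inequality in (F1), note that $\|\bar p-u/\|u\|\|_\infty\le\tau$, so $\langle\bar p,\theta^*\rangle\le N(\theta^*)=1$. The second follows from Lemma B.2(2). Fact (F4) follows from Lemma A.2 and the first identity in (5).

The next lemma is algebraic. It uses only (6), Lemma B.2 and (F1) to (F4).

**Lemma B.3.** *Suppose that $\Delta>0$, $\rho\le(1+4\zeta)\Delta$ and $\langle Zu,y\rangle\ge1-4\zeta$. Then $\lambda>0$. Let $X=\rho^2-\lambda\Delta$, and let $Y\ge0$ satisfy $2Y\ge(1+\delta)\Delta^2-\rho^2$. If $X>Y$, then*

$$\|W\|_{\bar D}^2>\frac{\Gamma\lambda}{\Delta}(X-Y). \tag{7}$$

*Proof.* The four vectors $\hat r,\nu,y,Zu$ have norms at most $1+O(\delta)$. Consecutive ones have inner product at least $1-O(\zeta)$, by (F1), Lemma B.2 and the hypotheses. So all four norms are $1+O(\zeta)$, and all mutual distances are $O(\sqrt\zeta)$. It follows that

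$$\|\hat r-y\|=O(\sqrt\zeta),\qquad\lambda/\rho=\langle Zu,\hat r\rangle=1+O(\zeta),\qquad\Delta/\rho=1+O(\zeta).$$

By (F2), $p-\bar p$ vanishes on $J$, and $p=q$ off $J$. Hence

$$\Gamma=b^2+\mathbb E\|q_{J^c}\|_D^2-\|\bar p_{J^c}\|_{\bar D}^2\le2b^2+K\varepsilon^2-\|\bar p_{J^c}\|^2. \tag{8}$$

In particular, $\Gamma\le3b^2$, and the right side of (7) is $O(\varepsilon^3)b^2\rho^2$. We distinguish three cases.

*Case 1: $|J|>b^2/\tau^2$.* Here $\|\bar p\|\ge b$ by (F2). Thus

$$\|W\|\ge\lambda b-(1-\varepsilon)b\rho\ge\varepsilon b\rho/2 ,$$

and (7) follows.

*Case 2: $k<|J|\le b^2/\tau^2$.* Each limit pair has $T\subseteq J$, and $|\bar p_j|\ge\tau$ on $J$. By the RIP,

$$\|G_{T\setminus S}\|\le\rho\left(\|(Z^\top Z\theta^*)_{T\setminus S}\|+2\|\hat r-y\|\right)=O(\varepsilon^{3/2})\rho .$$

Therefore $\|W_T\|\ge\lambda\tau\sqrt{k-s}-O(\varepsilon^{3/2})\rho\ge\varepsilon\rho/2$. So $\|W\|_{\bar D}^2\ge K\,\mathbb E\|W_T\|^2\ge\varepsilon^2b^2\rho^2/2$, and (7) follows.

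*Case 3: $|J|\le k$.* By (F3) and (F4), $\|W\|_{\bar D}^2\ge K\|W\|^2$ and $\lambda\bar p_{J^c}=G_{J^c}$. Both $\lambda^2$ and $\|G_J\|^2$ are at most $(1+\delta)\rho^2$. Hence

$$\|\bar p_{J^c}\|^2\ge\frac{(1-2\varepsilon)^2b^2}{1+\delta}-1\ge(1-4\varepsilon)b^2 .$$

Now (8) improves to $\Gamma\le(1+5\varepsilon)b^2$.

Test $W$ against $\omega=e-\Delta u$, which is $(k+s)$-sparse. Since $\langle W,u\rangle=0$, fact (F1) gives

$$\langle W,\omega\rangle=\rho^2-\lambda\langle\bar p,e\rangle\ge X>0 .$$

On the other hand,

$$(1-\delta)\|\omega\|^2\le\|r-\Delta Zu\|^2\le\rho^2-2\lambda\Delta+(1+\delta)\Delta^2\le2(X+Y).$$

By Cauchy–Schwarz and $X^2/(X+Y)\ge X-Y$,

$$\|W\|_{\bar D}^2\ge\frac{K(1-\delta)X^2}{2(X+Y)}\ge(1+6\varepsilon)(1-\delta)b^2(X-Y).$$

This exceeds the right side of (7), because $\Gamma\lambda/\Delta\le(1+5\varepsilon)(1+O(\varepsilon^3))b^2$. $\square$

### B.4 Proof of Theorem 4.2, part 2

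While $\Delta>0$, define $\chi=\rho/\Delta$ and the barrier

$$\Phi=\rho-\Delta(\rho_0+\zeta N).$$

Lemma B.1 with $\xi=\theta^*$ gives $A_{0+}\ge\rho_0^2$. As $t\downarrow0$, expansion of $\rho=\|y-NZu\|$ yields

$$\chi=\rho_0+N(\rho_0-A_t/\rho_0)+o(N)\le\rho_0+o(N).$$

Thus $\Phi<0$ for small $t>0$.

We claim that $\dot\Phi\le0$ at almost every time with

$$0<N<1,\qquad\rho_0+\zeta N\le\chi\le\rho_0+2\zeta N. \tag{9}$$

At such a time,

$$\rho_0^2-N\langle Zu,y\rangle=\langle r,y\rangle\le\rho_0\rho\le\rho_0\left(\rho_0-N(\rho_0-2\zeta)\right).$$

So $\langle Zu,y\rangle\ge\rho_0(\rho_0-2\zeta)\ge1-4\zeta$, and Lemma B.3 applies. The choice $Y=\zeta\rho\Delta^2$ is admissible there, since $N+\Delta=1$ gives

$$\frac{\rho^2+2Y}{\Delta^2}=\chi^2+2\zeta\chi\Delta\ge\rho_0^2+2\zeta\rho_0\ge1+\delta .$$

By (5), (9) and $\lambda>0$,

$$\rho\dot\Phi\le-\|W\|_{\bar D}^2-\Gamma\lambda^2+\Gamma\lambda\rho(\chi-\zeta\Delta)=-\|W\|_{\bar D}^2+\frac{\Gamma\lambda}{\Delta}(X-Y)\le0 .$$

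The last inequality is (7) if $X>Y$ and is immediate otherwise. This proves the claim.

Suppose that $\Phi$ became positive before $N$ reached $1$. By continuity, it would rise from zero on an interval where (9) holds, contradicting the claim. Hence

$$\rho\le(\rho_0+\zeta)\Delta \tag{10}$$

until $N$ reaches $1$. But $\rho>0$ at all finite times, so $N$ never reaches $1$. Lemma B.2(3) and $\rho\to0$ now give $\theta_t\to\theta^*$. $\square$

### B.5 Proof of Theorem 4.3

For small $\eta$, Theorem 4.1 gives linear convergence to an interpolator. Suppose that this limit differs from $\theta^*$ along a sequence $\eta_i\to0$. By Lemma B.2(3), each limit has $N>1$.

Interpolate the iterates linearly in the time $t=j\eta_i$, obtaining curves $\theta^i$. Each has a first time $t_i$ at which $\rho=(\rho_0+2\zeta)\Delta$. By Lemma A.1, subsequential limits of the curves are trajectories, and these obey (10) with $\rho>0$. Therefore $t_i\to\infty$, and $\epsilon_i=\rho(\theta^i_{t_i})\to0$.

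Rescale the curves by setting

$$x^i_t=(\theta^i_{t_i+t}-\theta^*)/\epsilon_i,\qquad t\in[-1,0].$$

The points $x_0^i$ are bounded by Lemma B.2(3). The residual changes by a bounded factor in bounded time, so the $x^i$ are uniformly Lipschitz. Pass to a uniform limit $x$.

Let $h(x)=\max_{p\in\partial N(\theta^*)}\langle p,x\rangle$ be the directional derivative of $N$ at $\theta^*$. For the limit curve, define

$$e=-x,\quad r=Ze,\quad\rho=\|r\|,\quad G=Z^\top r,\quad\Delta=-h(x),\quad u=\theta^*,\quad J=S\cup\operatorname{supp}x .$$

The new $\rho$ and $\Delta$ are the limits of the old ones divided by $\epsilon_i$. Hence $\rho\geq1$ and $\chi_t=\rho_t/\Delta_t$ satisfies

$$0<\chi_t\le\rho_0+2\zeta\quad\text{on }[-1,0],\qquad\text{with equality at }t=0, \tag{11}$$

where $\rho_0$ still denotes $\|y\|$.

Define limit pairs at $x$ along points $\theta^*+\epsilon_ix_i$ with $x_i\to x$. By Lemma A.1, $\dot x=\bar PG$ almost everywhere, where $\bar P$ is an average of the matrices (1) over these pairs, with $u=\theta^*$. We check that Lemma B.3 applies.

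- Each limiting $p$ lies in $\partial N(\theta^*)$. By monotonicity of $\partial N$, it maximizes $\langle p,x\rangle$ on this set, so $p\in\partial h(x)$.
- Thus $p=v+q$ with $q_S=\tau\operatorname{sign}\theta^*_S$. The part $q_{S^c}$ maximizes $\langle q,x\rangle$ subject to $\|q_{S^c}\|_\infty\le\tau$ and $\|q_{S^c}\|^2\le b^2-\tau^2|S|$. The description of maximizers in Appendix B.2 gives (F2).
- The entries of $\theta^*+\epsilon_ix_i$ on $J$ eventually exceed all others in magnitude. This gives (F3).
- Lemma A.2 gives (F4) and $\dot\Delta=-\langle\bar p,\dot x\rangle=-\Gamma\lambda$.
- We have $\langle\bar p,e\rangle=\Delta$, and $Z^\top\nu\in\partial N(\theta^*)$ gives $\Delta\le\langle\nu,r\rangle$. The rest of (F1) is immediate.

On some interval $[-t',0]$ we have $\chi\ge\rho_0+\zeta>\sqrt{1+\delta}$. There $Y=0$ is admissible, $\langle Zu,y\rangle=\rho_0^2\geq1-4\zeta$, and $X\ge\rho\Delta(\chi-\sqrt{1+\delta})>0$. By (7),

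$$\rho\Delta\dot\chi=-\|W\|_{\bar D}^2+\Gamma\lambda X/\Delta<0$$

almost everywhere on this interval. This contradicts (11). $\square$

### B.6 Proof of Theorem 4.5

By (G1) and (G2), with probability tending to one, $Z$ satisfies the singular value bounds of (G1) and $\operatorname{RIP}(2s,\delta)$ for a deterministic sequence $\delta\to0$. We work on this compact set. All $o(1)$ terms are uniform over it, over $s$-sparse unit targets and over trajectories. In particular, $\rho_0=1+o(1)$.

Inequality (4) gives $\|\theta_\infty\|\le\sqrt c/2+o(1)$, which proves part 1.

For part 2, fix $\phi\in(0,1)$ and $\varepsilon\in(0,1/2)$ with $4\phi^2<c(1-\varepsilon)^2$. We construct a metric for which $\theta_\infty=\phi\theta^*+o(1)$. Letting $\phi\uparrow\min(1,\sqrt c/2)$ slowly and applying Proposition 4.4 then finishes the proof.

**The metric.** Put $L=\sqrt{n/d}+2$ and $b=L/(1-\varepsilon)$. Let $\|g\|_{(s)}$ be the Euclidean norm of the $s$ largest entries of $g$. Use (1) with $D=I$, the subgradient of least Euclidean norm, and the norm $N$ dual to

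$$N_*(g)=\max\left\{\|g\|/b,\ \ \phi\|g\|_{(s)}+(1-\phi)\|g\|/L\right\}.$$

Then $\|p\|\le b$ and $\|u\|\le\phi+1/L$. So $\frac12I\preceq P\preceq(2+o(1))\phi^2b^2I$, and the metric is eventually $\kappa$-conditioned. We also have $\Gamma\le2b^2$ and

$$\|Zu\|\le\max_{\|r\|=1}N_*(Z^\top r)\le B:=\sqrt{1+\delta}.$$

**Initial alignment.** The vector $\xi=\phi\theta^*+(1-\phi)G_0/(L\|G_0\|)$ satisfies $N(\xi)\le1$ and $\langle\xi,G_0\rangle=1-o(1)$. Define

$$\ell=\langle Zu,\hat r\rangle,\qquad E=B-\ell\ge0,\qquad w=Zu-\ell\hat r .$$

Lemma B.1 gives $E_{0+}=o(1)$. Also $\|w\|^2\le B^2-\ell^2\le4E$.

**Alignment persists.** Fix $\gamma\in(0,1/2)$ and let $t_1$ be the time at which $\rho=\gamma$. In this paragraph, constants may depend on $\gamma$. By Theorem 4.1, $t_1=O(b^{-2})$. By (5), on $(0,t_1]$ we have $N=O(1)$, $\|W\|=O(b)$ and $\mu=O(b^2)$. Moreover,

$$\dot{\hat r}=-\frac{(I-\hat r\hat r^\top)ZW+\mu w}{\rho},\qquad\dot\ell=\frac{\|W\|^2}{N\rho}+\langle w,\dot{\hat r}\rangle .$$

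Thus $\|\dot{\hat r}\|=O(b\|W\|+b^2\sqrt E)$. Young's inequality gives positive constants $c_1,C_1$ with

$$\dot E\le-c_1\|W\|^2+C_1b^2E .$$

By Grönwall's inequality, $\sup_{(0,t_1]}E=o(1)$ and $\int_0^{t_1}\|W\|^2\,dt=o(1)$. By Cauchy–Schwarz, $\int_0^{t_1}\|\dot{\hat r}\|\,dt=o(1)$. At time $t_1$, therefore, $\hat r=y+o(1)$ and $Zu=y+o(1)$. The identity $y=NZu+\gamma\hat r$ gives $N=1-\gamma+o(1)$.

**The limit.** At time $t_1$ we have $\langle u,G_0\rangle=1+o(1)$. By the RIP, $\|G_0-\varepsilon\theta^*\|_{(s)}\le1-\varepsilon+\delta$, while $\|G_0-\varepsilon\theta^*\|\le(1+o(1))L$. Hence

$$\langle u,G_0-\varepsilon\theta^*\rangle\le N_*(G_0-\varepsilon\theta^*)\le1-\phi\varepsilon+o(1).$$

It follows that $\langle u,\theta^*\rangle\ge\phi-o(1)$. Together with $\|u\|\le\phi+o(1)$, this forces $u=\phi\theta^*+o(1)$. So $\theta_{t_1}=(1-\gamma)\phi\theta^*+o(1)$.

By (4), the remaining displacement is at most $(\sqrt c/2+o(1))\gamma$. Since $\gamma$ was arbitrary, $\theta_\infty=\phi\theta^*+o(1)$. $\square$
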